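# A Short Proof of Local Optimality in Threshold-Based Cardinality Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahn, Gangammanavar, and Troxell proved that every directional stationary solution of their difference-of-convex approximation is a local minimizer of the two-tailed cardinality minimization problem. Their theorem assumes a convex differentiable objective, a box containing the threshold intervals, and a sufficiently steep penalty. We give a short, self-contained proof under the same assumptions. One descent step shows that the approximation is both exact at the stationary solution and convex around it, and the theorem follows at once. We also prove their recovery result for the complementarity formulation. For the penalized complementarity formulation, we give a counterexample to the statement in their August 2023 preprint and prove it under a corrected hypothesis.

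## 1 Introduction

This note concerns the cardinality minimization problem (CMP)

$$\min_{\mathbf{x}\in\mathcal{X}}\ \Phi(\mathbf{x}) := f_0(\mathbf{x})+\lambda|V(\mathbf{x})|,\qquad V(\mathbf{x}):=\{i\in[m] \mid f_i(\mathbf{x})>\tau_i\}. \tag{1}$$

The functions $f_0,\dots,f_m:\mathbb{R}^n\to\mathbb{R}$ are convex, hence continuous, and $\mathcal{X}$ is compact and convex. Each violated soft constraint $f_i(\mathbf{x})\le\tau_i$ costs $\lambda>0$. Our main interest is the *two-tailed* problem, in which $m=n$, $f_i(\mathbf{x})=|x_i|$, and $\tau_i\ge0$:

$$\min_{\mathbf{x}\in\mathcal{X}}\ f_0(\mathbf{x})+\lambda\,\big|\{i\in[n]\mid |x_i|>\tau_i\}\big|. \tag{2}$$

For $\boldsymbol{\tau}=0$, this is $\ell_0$-regularized convex optimization.

Ahn, Gangammanavar, and Troxell [1] propose two continuous approximations of these problems, both of difference-of-convex (DC) type. The Direct-DC approach replaces each jump of $\Phi$ by a ramp of width $\varepsilon$. The MPCC-DC approach penalizes a mathematical program with complementarity constraints (MPCC). Their analysis culminates in [1, Theorem 2.14], which recovers local minimizers of (2) from directional stationary solutions of the Direct-DC program. We call this the *main theorem*. All references to [1] are to the version of August 25, 2023, which we have not compared with the journal text.

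For $\boldsymbol{\tau}=0$ the ramp is the capped-$\ell_1$ penalty, and recovery theorems were proved by Bian and Chen [3] and by Li, Bian, and Toh [5]. Soubies, Blanc-Féraud, and Aubert [6] characterize exact continuous penalties for least squares. For another family of surrogates, Zhang, Pan, Bi, and Sun [8] show that critical points without small nonzero entries are locally optimal for both the surrogate and the original problem.

### 1.1 Motivation

The proof of the main theorem in [1] follows the pattern of [5] and has three stages.

1. No coordinate of a critical point has magnitude in the open interval $(\tau_i,\tau_i+\varepsilon)$ [1, Proposition 2.11].
2. A directional stationary solution solves an auxiliary convex program. This requires computing derivatives and subdifferentials at the ends of each ramp [1, Lemma 2.12].
3. A point that solves its auxiliary program is a local minimizer of (2). This requires a case analysis of the jumps of $\Phi$ [1, Lemma 2.13].

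A second route can be assembled from the literature. After the first stage, one can invoke the theorem that directional stationarity implies local minimality for a convex function minus a convex piecewise affine function. See [2, Proposition 2.1], [1, Corollary 2.10], and the generalization in [7, Corollary 1].

Both routes must deal with the concave kinks at $|x_i|=\tau_i+\varepsilon$. A directional stationary solution never lies on such a kink, because the descent step of the first stage works equally well on the half-open interval $(\tau_i,\tau_i+\varepsilon]$. Away from these kinks the approximation is locally convex. The first stage therefore suffices, and we need no auxiliary program, subdifferential calculus, analysis of jumps, or theorem on piecewise affine functions.

### 1.2 Contribution

1. *A short proof of the main theorem.* We prove it under the original assumptions (Theorem 2.1), using one descent step and the first-order inequality for convex functions. The ingredients have precedents. The slope comparison is the lower-bound argument of [1, 3, 5], and its strict form for $\boldsymbol{\tau}=0$ is noted in [5, Section 2]. Passing optimality from an exact minorant to the original objective is standard, and is used for global minimizers in [5, Proposition 2]. The simplification consists in joining these two steps by local convexity.

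2. *An explicit neighborhood.* Under the same assumptions, the stationary solution is optimal among all feasible points within $\ell_\infty$-distance $\varepsilon$ (Corollary 2.2). This radius cannot be increased in general.

3. *The complementarity results.* To cover the remaining theorems of [1], we prove [1, Theorem 2.5] and show that [1, Theorem 2.6] is false as stated. It becomes true when its threshold $\lambda/\gamma$ is replaced by $1$ (Corollary 2.4), and no smaller threshold works in general.

### 1.3 Notation

We write $[n]$ for $\{1,\dots,n\}$, $\mathbf{e}_j$ for the $j$-th unit vector, and $\circ$ for the componentwise product. The one-sided directional derivative is

$$F'(\mathbf{x};\mathbf{d})=\lim_{t\downarrow0}\frac{F(\mathbf{x}+t\mathbf{d})-F(\mathbf{x})}{t}.$$

It exists whenever $F$ is a difference of finite convex functions.

### 1.4 Organization

The complete proof of the main theorem is in §2.1. The complementarity formulations are treated independently in §2.2. Examples showing the role of the hypotheses appear in §3, and §4 concludes.

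## 2 Recovery of Local Minimizers

### 2.1 Direct-DC approach

In this subsection, $\Phi$ is the objective of (2). For $\varepsilon>0$, define the convex functions

$$g_i(t)=\max\Big\{\frac{|t|-\tau_i}{\varepsilon},\,0\Big\},\qquad h_i(t)=\max\Big\{\frac{|t|-\tau_i}{\varepsilon}-1,\,0\Big\}.$$

The Direct-DC program uses the penalty $g_i-h_i=\min\{g_i,1\}$:

$$\min_{\mathbf{x}\in\mathcal{X}}\ F(\mathbf{x}):=f_0(\mathbf{x})+\lambda\sum_{i=1}^n\min\{g_i(x_i),1\}. \tag{3}$$

The $i$-th summand is at most $1$ and vanishes when $|x_i|\le\tau_i$. Hence $F\le\Phi$ everywhere.

**Definition 2.1.** A point $\mathbf{x}^*\in\mathcal{X}$ is a *d-stationary solution* of (3) if $F'(\mathbf{x}^*;\mathbf{x}-\mathbf{x}^*)\ge0$ for all $\mathbf{x}\in\mathcal{X}$.

We make the assumptions of [1, §2.2.1].

(A1) $\mathcal{X}=\{\mathbf{x}\mid\boldsymbol{\ell}\le\mathbf{x}\le\mathbf{u}\}$, where $\ell_i\le-\tau_i$ and $\tau_i\le u_i$ for all $i\in[n]$.

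(A2) The convex function $f_0$ is differentiable, and $\|\nabla f_0(\mathbf{x})\|_\infty\le\kappa$ for all $\mathbf{x}\in\mathcal{X}$.

**Theorem 2.1** ([1, Theorem 2.14]). *Suppose that (A1) and (A2) hold and $\lambda>\varepsilon\kappa$. Then every d-stationary solution $\mathbf{x}^*$ of (3) is a local minimizer of (2).*

*Proof.* Suppose that $\tau_j<|x_j^*|\le\tau_j+\varepsilon$ for some $j$. The point $\mathbf{y}=\mathbf{x}^*-x_j^*\mathbf{e}_j$ lies in $\mathcal{X}$. As $|x_j|$ decreases from $|x_j^*|$, the $j$-th summand of (3) initially falls at rate $1/\varepsilon$, even if $|x_j^*|=\tau_j+\varepsilon$. Thus

$$F'(\mathbf{x}^*;\mathbf{y}-\mathbf{x}^*)\le\Big(\kappa-\frac{\lambda}{\varepsilon}\Big)|x_j^*|<0,$$

contrary to d-stationarity.

Hence, for each $i$, either $g_i(x_i^*)=0$ or $g_i(x_i^*)>1$. In particular, $F(\mathbf{x}^*)=\Phi(\mathbf{x}^*)$. By continuity, on a small ball $\mathcal{B}$ around $\mathbf{x}^*$ each summand of (3) is identically $g_i(x_i)$ or identically $1$. So $F$ is convex on $\mathcal{B}$, and for every $\mathbf{x}\in\mathcal{B}\cap\mathcal{X}$,

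$$\Phi(\mathbf{x})\ \ge\ F(\mathbf{x})\ \ge\ F(\mathbf{x}^*)+F'(\mathbf{x}^*;\mathbf{x}-\mathbf{x}^*)\ \ge\ F(\mathbf{x}^*)\ =\ \Phi(\mathbf{x}^*).\qquad\square$$

The ball $\mathcal{B}$ may be very small. Extending the local convex formula for $F$ to the whole box gives a neighborhood whose size does not depend on $\mathbf{x}^*$.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, $\Phi(\mathbf{x})\ge\Phi(\mathbf{x}^*)$ for all $\mathbf{x}\in\mathcal{X}$ with $\|\mathbf{x}-\mathbf{x}^*\|_\infty\le\varepsilon$.*

*Proof.* Let $S=V(\mathbf{x}^*)$. By the preceding proof, the convex function

$$G(\mathbf{x})=f_0(\mathbf{x})+\lambda|S|+\lambda\sum_{i\notin S}g_i(x_i)$$

agrees with $F$ near $\mathbf{x}^*$. Therefore $\mathbf{x}^*$ is d-stationary for $G$, and so minimizes $G$ over $\mathcal{X}$.

Now take $\mathbf{x}$ as in the statement. For $i\in S$ we have $|x_i^*|>\tau_i+\varepsilon$, so $i\in V(\mathbf{x})$. For $i\notin S$ we have $|x_i|\le\tau_i+\varepsilon$, so $g_i(x_i)\le1$, and $g_i(x_i)=0$ unless $i\in V(\mathbf{x})$. It follows that $\Phi(\mathbf{x})\ge G(\mathbf{x})\ge G(\mathbf{x}^*)=\Phi(\mathbf{x}^*)$. $\square$

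*Remark 2.1.* Assumptions (A1) and (A2) enter only in the descent step. Both results therefore hold, with the same proofs, whenever $\mathcal{X}$ is convex and stable under setting a coordinate to zero, $f_0$ is convex and $\kappa$-Lipschitz on $\mathcal{X}$ for the $\ell_1$-norm, and $\lambda>\varepsilon\kappa$. For $\boldsymbol{\tau}=0$, nonsmooth objectives are already covered by [3, 5].

### 2.2 MPCC-DC approach

We return to the general problem (1). Fix $\gamma>\lambda$, write $\mathbf{z}=(\mathbf{x},\boldsymbol{\xi},\boldsymbol{\eta})$, and set

$$\begin{aligned}
\Psi(\mathbf{z})&=f_0(\mathbf{x})+\lambda\sum_{i=1}^m(1-\xi_i)+\gamma\sum_{i=1}^m\min\{\eta_i,\xi_i\},\\
\mathcal{Z}&=\{\mathbf{z}\mid\mathbf{x}\in\mathcal{X},\ 0\le\xi_i\le1,\ \eta_i\ge\max\{f_i(\mathbf{x})-\tau_i,0\}\ \ \forall i\in[m]\},\\
\mathcal{Z}_0&=\{\mathbf{z}\in\mathcal{Z}\mid\boldsymbol{\eta}\circ\boldsymbol{\xi}=0\}.
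\end{aligned}$$

The MPCC of [1], which extends a formulation of Feng et al. [4], minimizes $\Psi$ over $\mathcal{Z}_0$. On that set the last sum in $\Psi$ vanishes. The MPCC-DC program minimizes $\Psi$ over $\mathcal{Z}$.

The next proof keeps the two-case idea of [1]. It works directly in the variable $\mathbf{x}$ and lifts nearby points explicitly.

**Theorem 2.3** ([1, Theorem 2.5]). *If $\bar{\mathbf{z}}$ is a local minimizer of $\Psi$ on $\mathcal{Z}_0$, then $\bar{\mathbf{x}}$ is a local minimizer of (1).*

*Proof.* For $\mathbf{x}\in\mathcal{X}$ near $\bar{\mathbf{x}}$, continuity gives $V(\mathbf{x})\supseteq V(\bar{\mathbf{x}})$ and $f_0(\mathbf{x})>f_0(\bar{\mathbf{x}})-\lambda$. If the inclusion is strict, then $\Phi(\mathbf{x})>\Phi(\bar{\mathbf{x}})$.

Otherwise, put $\eta_i=\max\{\bar\eta_i,f_i(\mathbf{x})-\tau_i\}$ and $\mathbf{z}=(\mathbf{x},\bar{\boldsymbol{\xi}},\boldsymbol{\eta})$. If $\bar\eta_i=0$, then $i\notin V(\bar{\mathbf{x}})=V(\mathbf{x})$, so $\eta_i=0$. Thus $\mathbf{z}\in\mathcal{Z}_0$. Moreover, $\mathbf{z}\to\bar{\mathbf{z}}$ as $\mathbf{x}\to\bar{\mathbf{x}}$. For $\mathbf{x}$ close enough to $\bar{\mathbf{x}}$, we obtain

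$$\Phi(\mathbf{x})-\Phi(\bar{\mathbf{x}})=f_0(\mathbf{x})-f_0(\bar{\mathbf{x}})=\Psi(\mathbf{z})-\Psi(\bar{\mathbf{z}})\ge0.\qquad\square$$

Theorem 2.6 of [1] asserts the same conclusion for a local minimizer of $\Psi$ on $\mathcal{Z}$, provided that each $\bar\eta_i$ is zero or at least $\lambda/\gamma$. We give a counterexample in §3.2. The following corrected statement holds.

**Corollary 2.4.** *Let $\bar{\mathbf{z}}$ be a local minimizer of $\Psi$ on $\mathcal{Z}$. If $\bar{\boldsymbol{\eta}}\circ\bar{\boldsymbol{\xi}}=0$, then $\bar{\mathbf{x}}$ is a local minimizer of (1). This condition holds whenever each $\bar\eta_i$ is zero or at least $1$.*

*Proof.* A local minimizer on $\mathcal{Z}$ that lies in $\mathcal{Z}_0$ is a local minimizer on $\mathcal{Z}_0$, so Theorem 2.3 applies. If $\bar\eta_i\ge1$, then with the other variables fixed, $\Psi$ is affine in $\xi_i\in[0,1]$ with slope $\gamma-\lambda>0$. Local minimality forces $\bar\xi_i=0$. $\square$

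## 3 Examples

### 3.1 Sharpness of the Direct-DC results

Let $n=1$ and $\mathcal{X}=[-2\varepsilon,2\varepsilon]$. In the first three examples, $\tau_1=0$.

- *The inequality $\lambda>\varepsilon\kappa$ must be strict.* Take $f_0(x)=-\kappa x$ with $\kappa=\lambda/\varepsilon$. Then $F$ is constant on $[0,\varepsilon]$, so $\varepsilon/2$ is d-stationary. However, $\Phi$ is strictly decreasing near $\varepsilon/2$.

- *Criticality cannot replace d-stationarity.* Take $f_0(x)=-\kappa x$ with $0<\kappa<\lambda/\varepsilon$. At $x=\varepsilon$, the derivative of $f_0+\lambda g_1$ is $\lambda/\varepsilon-\kappa$. It belongs to $\lambda\,\partial h_1(\varepsilon)=[0,\lambda/\varepsilon]$, so $\varepsilon$ is a critical point in the DC sense. Again $\Phi$ is strictly decreasing nearby. This also shows why [1, Proposition 2.11], which concerns critical points, cannot exclude the endpoint that our proof excludes.

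- *The radius $\varepsilon$ is best possible.* Take $f_0=0$. Every $x^*\in(\varepsilon,2\varepsilon]$ is d-stationary, yet $\Phi(0)<\Phi(x^*)$.

- *The convention $\tau_i\ge0$, implicit in [1], is needed.* Take $\tau_1=-\varepsilon/2$ and $f_0(x)=\kappa x$ with $0<\kappa<\lambda/\varepsilon$. Near zero, $F(x)=\kappa x+\lambda|x|/\varepsilon+\lambda/2$, so zero is d-stationary. It is not a local minimizer of $\Phi(x)=\kappa x+\lambda$.

### 3.2 A counterexample for the MPCC-DC approach

Given any $\gamma>\lambda>0$, choose $a\in[\lambda/\gamma,1)$. Let $m=n=1$ and

$$\mathcal{X}=[0,1],\qquad f_0(x)=(x-a)^2-\gamma x,\qquad f_1(x)=x,\qquad\tau_1=0.$$

Consider $\bar{\mathbf{z}}=(\bar x,\bar\xi,\bar\eta)=(a,1,a)$. Every $\mathbf{z}\in\mathcal{Z}$ near $\bar{\mathbf{z}}$ satisfies $x\le\eta<\xi\le1$, so

$$\Psi(\mathbf{z})=(x-a)^2+\lambda(1-\xi)+\gamma(\eta-x)\ge0=\Psi(\bar{\mathbf{z}}).$$

Thus $\bar{\mathbf{z}}$ is a local minimizer on $\mathcal{Z}$ with $\bar\eta\ge\lambda/\gamma$. On the other hand, $a$ is interior to $\mathcal{X}$, we have $\Phi=f_0+\lambda$ near $a$, and $f_0'(a)=-\gamma\ne0$. So $a$ is not a local minimizer of (1).

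This contradicts [1, Theorem 2.6]. The error originates in the proof of [1, Proposition 2.2], which tests local minimality by the nonlocal change of $\xi_i$ from $1$ to $0$. Since $a$ may be arbitrarily close to $1$, the threshold in Corollary 2.4 cannot be lowered.

## 4 Conclusions

Under (A1), (A2), and $\lambda>\varepsilon\kappa$, the Direct-DC objective is a minorant of the two-tailed objective that is exact at each d-stationary solution and convex around it. This proves the main theorem of [1] and also gives the sharp radius $\varepsilon$. For the MPCC-DC program, recovery holds at local minimizers that satisfy complementarity, which the threshold $\lambda/\gamma$ does not guarantee.
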